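# Predictive ignorability and prior independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predictive approach to target trial emulation of Yiu, Fong, Walker and Holmes imposes the absence of confounding on every one-step ahead predictive distribution. A Bayesian model meets this requirement if the propensity score and the outcome model have independent priors. We ask whether any other prior does. Under positivity, and provided that the propensity prior shares information across covariate values, the answer is no. This holds for all finite-valued outcomes, and for general outcomes under a weak overlap condition. For binary outcomes we also find all solutions without the sharing condition: the prior must split into independent blocks, none of which contains both the propensity score and an outcome risk at the same covariate value. In two classes of models, the conclusions already follow from transportability of the outcome predictive between the observational study and the trial. Counterexamples show why the main hypotheses are needed.

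## 1 Introduction

We study Bayesian models for a binary treatment $T$, an outcome $Y$ and pre-treatment covariates $X$ that suffice to control confounding. Yiu et al. (2022) draw causal conclusions in this setting by imputing the participants of a hypothetical randomized trial, one at a time. Each participant also has a natural assignment $T^{\mathcal O}$, the treatment they would have taken outside the trial. The causal assumptions are placed directly on the predictive distributions. Whatever the first $k$ units turn out to be, the predictive $P_k$ for the next one must satisfy

$$
P_k(Y,T,T^{\mathcal O},X)=P_k(Y\mid T,X)\,P_k(T)\,P_k(T^{\mathcal O}\mid X)\,P_k(X). \tag{1}
$$

Their Example 4 obtains such predictives from independent priors on the factors.

This paper concerns the converse. A model can be unconfounded at every value of its parameter and still violate (1), since the parameter, once integrated out, is an unobserved common cause of $T^{\mathcal O}$ and $Y$. Yet (1) looks much weaker than prior independence. It involves a single future unit, so it only asks that the propensity score and the outcome distribution be uncorrelated *at the same covariate value*. One might hope to use the remaining freedom to let the propensity score inform the outcome model.

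We show that there is usually no such freedom. If the propensity prior borrows strength across covariate values, then under mild conditions (1) forces the entire propensity function to be independent of the entire outcome model (Theorem 1). For binary outcomes we describe every prior that satisfies (1) (Theorem 2). We then give conditions under which it is enough to assume that the observational predictive can be carried over to the trial (Theorem 3). The priors may be nonparametric and need not have densities.

### 1.1 Related work

Prior independence has been a standard assumption of Bayesian causal inference since Rubin (1978). It removes the propensity score from the posterior for the outcome model, and Robins and Ritov (1997) showed that estimators which ignore a known propensity score cannot be uniformly consistent without smoothness restrictions. Linero (2021) showed that it can also make the prior nearly certain that there is no selection bias. Proposed alternatives link the two models through variable selection (Wang et al., 2012) or use an estimated propensity score as a regressor (Hahn et al., 2020).

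That independent parameters give factorised predictives is well known; see the strong hyper Markov laws of Dawid and Lauritzen (1993) and, for interventions, Guo et al. (2024). Saarela et al. (2020) derive unconfoundedness from an exchangeability judgement between treatment groups.

The closest converse is the causal de Finetti theorem of Guo et al. (2023). For categorical data, it characterizes independent priors by conditional independences *between* units, such as $Y_{1:k}\perp T_{k+1}\mid T_{1:k}$. With covariates, their conditions directly constrain units having different covariate values. We assume one conditional independence *within* a unit and must derive all the relations between covariate values. This derivation is not a formal consequence of exchangeability, as the counterexamples in §4 show. We also allow continuous outcomes. To our knowledge, the priors satisfying (1) have not been characterized before.

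Section 2 sets out the framework and Section 3 states the results. Section 4 gives an application and the counterexamples. Proofs are in the Appendix.

## 2 Predictive framework

### 2.1 Set-up

We call each covariate value $x\in\mathcal X$ a *stratum*. The outcome takes values in a standard Borel space $\mathcal Y$. The unknowns are the propensity scores and the outcome distributions,

$$
\pi_x=P(T^{\mathcal O}=1\mid X=x),\qquad \mu_{xt}=P(Y\in\cdot\mid T=t,X=x).
$$

Write $\mu_x=(\mu_{x0},\mu_{x1})$, $\pi=(\pi_x)_{x\in\mathcal X}$ and $\mu=(\mu_x)_{x\in\mathcal X}$. Let $\Pi$ be the joint prior of $(\pi,\mu)$, with expectation $E$. It may itself have been built from earlier data.

Given the parameters, units are independent. A unit in stratum $x$ has $T^{\mathcal O}\sim\mathrm{Ber}(\pi_x)$. Its treatment $T$ equals $T^{\mathcal O}$ in the observational regime $\mathcal O$, and is a fair coin toss in the experimental regime $\mathcal E$. Its outcome is then drawn from $\mu_{xT}$. Throughout, the covariate distribution is either known or a priori independent of $(\pi,\mu)$, as with the Bayesian bootstrap used by Yiu et al. We can therefore condition on the covariates.

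**Assumption 1 (Positivity).** *For each $x$ and $t$, almost surely $0<\pi_x<1$ and $\mu_{xt}$ has a strictly positive density $f_{xt}$ with respect to a fixed $\sigma$-finite measure $\nu$.*

We take $f_{xt}(y)$ to be a jointly measurable function of $(\mu_{xt},y)$, and put $\pi_x^{(1)}=\pi_x$ and $\pi_x^{(0)}=1-\pi_x$.

It will help to list assignments and outcomes separately. A *record* $D$ is a finite, possibly empty, list of assignment entries $(x,a)$ and outcome entries $(x,t,y)$. Its likelihood is

$$
L_D=\prod_{(x,a)\in D}\pi_x^{(a)}\prod_{(x,t,y)\in D}f_{xt}(y).
$$

The posterior is $\Pi_D$, with expectation $E_D$. Two kinds of record arise from fully observed units.

- A *trial record* has equally many assignment and outcome entries in each stratum.
- An *observational record* has, for each $x$ and $t$, equally many assignment entries $(x,t)$ and outcome entries $(x,t,\cdot)$.

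Every observational record is a trial record. Statements about all records are understood to hold for every choice of strata, assignments and treatments, and for $\nu$-almost all outcome values.

### 2.2 Ignorability and transportability

Given $D$, a new trial participant with $X=x$ and $T=t$ has $T^{\mathcal O}=1$ and $Y\in B$ with probability $E_D[\pi_x\mu_{xt}(B)]$. Hence (1) says that

$$
\operatorname{cov}_D\{\pi_x,\mu_{xt}(B)\}=0\quad\text{for all }x,\ t\text{ and measurable }B. \tag{2}
$$

The same covariance measures the difference between the outcome predictives in the two regimes:

$$
P(Y\in B\mid D,x,t,\mathcal O)-P(Y\in B\mid D,x,t,\mathcal E)
=\frac{\operatorname{cov}_D\{\pi_x^{(t)},\mu_{xt}(B)\}}{E_D[\pi_x^{(t)}]}.
$$

**Definition 1.** *The prior is* predictively ignorable *if (2) holds for all trial records. It is* transportable *if (2) holds for all observational records.*

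Predictive ignorability is the requirement (1) at every step of the imputation, when $\mathcal X$ is countable and all finite covariate sequences have positive probability. For general $\mathcal X$, the definition asks for (1) under every design. Transportability is weaker. It says that, after any observational study, the observational predictive for $Y$ is the correct one to insert in the g-formula.

### 2.3 Independent blocks

Call a finite family of random variables *linked* if it cannot be divided into two nonempty parts that are independent of each other. The union of two intersecting linked families is linked, because a division of the union would divide one of them. In an arbitrary family, lying in a common finite linked subfamily is therefore an equivalence relation. We call its classes *blocks*.

Every finite subset of a block lies in a finite linked subfamily. The blocks are also mutually independent, since repeated division breaks any finite subfamily into mutually independent linked pieces, each inside one block. Thus the blocks form the finest partition into mutually independent parts.

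**Assumption 2 (Borrowing of strength).** *The family $(\pi_x)_{x\in\mathcal X}$ is a single block.*

This says that the strata cannot be divided into two groups whose propensity scores are a priori independent. It holds if any two strata are joined by a chain of nonzero prior covariances. In particular, it holds if $\mathcal X$ is connected, $x\mapsto\pi_x$ is continuous in probability, and no $\pi_x$ is constant. Indeed, $\operatorname{cov}(\pi_x,\pi_z)>0$ for $z$ near $x$, so every block is open.

## 3 Characterizing the prior

### 3.1 General outcomes

**Assumption 3 (Finite outcomes or weak overlap).** *At least one of the following holds:*

*(i) $\mathcal Y$ is finite;*

*(ii) $E[\pi_x^{-j}]<\infty$ for every $x$ and every $j\ge1$.*

Condition (ii) holds if each $\pi_x$ is bounded away from zero. It also holds for logistic regression with Gaussian coefficients and for logistic Gaussian process priors.

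**Theorem 1 (Necessity of independent priors).** *Under Assumptions 1–3, the prior is predictively ignorable if and only if $\pi$ and $\mu$ are independent.*

Apart from positivity, nothing is assumed about the prior for $\mu$. Within this class of models, the construction in Example 4 of Yiu et al. is therefore the only one available. An estimate of the propensity score, computed once and then held fixed, may enter the outcome prior, as it does in their augmented regression trees. The unknown propensity score may not.

The main step in the proof is to detach each assignment from the outcome that accompanies it.

**Proposition 1 (Incomplete units).** *Under Assumptions 1 and 3, a predictively ignorable prior satisfies*

$$
\pi_x\perp\mu_x\ \text{ under }\Pi_D,\quad\text{for every }x\text{ and every record }D. \tag{3}
$$

For instance, the factorisation remains valid while some outcomes are still pending. This needs proof because the posterior is then a mixture over the pending outcomes, and mixing does not usually preserve independence.

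### 3.2 Binary outcomes

For binary $Y$, identify $\mu_{xt}$ with the risk $\mu_{xt}(\{1\})$. We can now dispense with Assumption 2.

**Theorem 2 (All predictively ignorable priors).** *Let $Y$ be binary and let Assumption 1 hold. The prior is predictively ignorable if and only if, for every $x$ and $t$, the variables $\pi_x$ and $\mu_{xt}$ lie in different blocks of the family $(\pi_z,\mu_{z0},\mu_{z1})_{z\in\mathcal X}$.*

The dependence that remains possible resembles cross-fitting. A risk in stratum $x$ can be tied to the propensity score in another stratum, but only if no chain of dependence leads back to $\pi_x$.

**Example 1.** Let $\mathcal X=\{1,2\}$ and let $\xi,\zeta$ be independent uniform variables. Put $\pi_1=\mu_{2,t}=\xi$ and $\pi_2=\mu_{1,t}=\zeta$ for both values of $t$. This prior is predictively ignorable, although $\pi$ determines $\mu$. So Assumption 2 cannot be omitted from Theorem 1.

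### 3.3 Observational data alone

An analyst who does not impute $T^{\mathcal O}$ may require only transportability. In the following models this gives no additional freedom.

**Assumption 4 (Outcome model).** *One of the following holds.*

*(i) The outcome is binary. For all $z,t$ and $j\geq1$ we have $E[\mu_{zt}^{-j}]<\infty$, and for all $x\ne z$ and $\varepsilon>0$ we have $\Pi(\mu_{zt}<\varepsilon\mid\pi_x,\mu_x)>0$ almost surely.*

*(ii) The outcome is real and $f_{xt}(y)=g(y-m_{xt})$, where $g$ is a fixed, bounded, continuous, positive Lebesgue density such that $g(y-m)/g(y)\to1$ as $y\to\infty$, for every $m$.*

Condition (i) holds if the logits of all the parameters are jointly Gaussian and no risk is determined by the parameters of one other stratum. Condition (ii) covers Student-$t$ errors of known scale and degrees of freedom, with any prior on the regression function $m$.

**Theorem 3 (Transportability).** *Under Assumptions 1 and 4, the prior is transportable if and only if it is predictively ignorable. If Assumption 2 also holds, both properties are equivalent to independence of $\pi$ and $\mu$.*

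## 4 Illustration

The first example has a dependence that cannot be seen in the prior at any one stratum.

**Example 2 (The propensity score as a regressor).** Let $\mathcal X=[0,1]^d$. Let $\operatorname{logit}\pi$ and $h$ be independent centred Gaussian processes, each with kernel $\exp(-\|s-s'\|^2)$ on its domain. Take $Y\sim N\{h(x,t,\pi_x),1\}$, a fully Bayesian analogue of the proposal of Hahn et al. (2020).

By stationarity, each $\mu_x$ is independent of $\pi$, so the first predictive factorises. However, given $\pi$, the regression values at $(x,t)$ and $(z,t)$ have covariance

$$
\exp\{-\|x-z\|^2-(\pi_x-\pi_z)^2\}.
$$

Thus $\mu$ and $\pi$ are dependent, and by Theorem 1 some later predictive is confounded. With Student-$t$ errors, Theorem 3 shows that transportability fails too.

The remaining examples mark the limits of the theorems. The next two use familiar independence properties of the Dirichlet distribution (Darroch and Ratcliff, 1971; Geiger and Heckerman, 1997).

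**Example 3 (Finitely many moments are not enough).** Let $\mathcal X=\{1,2\}$ and $(\theta_0,\theta_1,\theta_2)\sim\mathrm{Dir}(\alpha,\alpha,\alpha)$. In stratum 1, put

$$
\pi_1=\frac{\theta_0}{\theta_0+\theta_1},\qquad f_{1,t}(y)=(1-\theta_2)\theta_2^{\,y},\quad y=0,1,\dots
$$

In stratum 2, interchange $\theta_1$ and $\theta_2$. A unit in stratum 1 has likelihood $\theta_0^a\theta_1^{1-a}\theta_2^y$, and similarly in stratum 2. Every trial record therefore gives a Dirichlet posterior, under which $\pi_1\perp\theta_2$ and $\pi_2\perp\theta_1$. So the prior is predictively ignorable, although $\pi$ determines $\mu$.

Assumption 1 holds. So does Assumption 2, since $\operatorname{logit}\pi_x=\log G_0-\log G_x$ for independent gamma variables $G_0,G_1,G_2$. Finally, $E[\pi_x^{-j}]<\infty$ for $j<\alpha$, and $\alpha$ is arbitrary. No finite number of moments can replace Assumption 3(ii).

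**Example 4 (Transportability is weaker in general).** Let $(\theta_{00},\theta_{01},\theta_{10},\theta_{11})\sim\mathrm{Dir}(2,1,1,2)$. In the observational regime, let $(T,Y)=(a,b)$ have probability $\theta_{ab}$ in stratum 1 and $\theta_{ba}$ in stratum 2. Observational records give Dirichlet posteriors, under which either margin of the table is independent of the corresponding conditionals. The prior is therefore transportable.

However, $\operatorname{cov}(\pi_1,\pi_2)=1/84$, and $E[\pi_2\mid\mu_1]=(\mu_{1,0}+\mu_{1,1})/2$ is not constant. By Theorem 1 the prior is not predictively ignorable. Hence Assumption 4 cannot be omitted from Theorem 3.

**Example 5 (Continuous exposures).** Let $\mathcal X=\mathbb R$ and $\xi\sim N(0,I_2)$. Let $(\alpha_x,\beta_x)$ be the rotation of $\xi$ through the angle $x$, and suppose that

$$
(T^{\mathcal O},Y)\mid \xi,\ X=x\ \sim\ N\{(\alpha_x,\beta_x),I_2\},
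$$

whatever treatment is given. Rotating an observation back gives an $N(\xi,I_2)$ variable, so every posterior for $\xi$ is an isotropic normal distribution. Hence every predictive factorises. The process $\alpha$ is continuous and nondegenerate, yet $\operatorname{cov}(\beta_x,\alpha_z)=\sin(x-z)$. Theorem 1 therefore does not extend to normally distributed exposures.

**Example 6 (Without exchangeability).** This example is in the spirit of the interacting predictive rules of Fortini et al. (2018). Take one stratum and $p_0=e_0=1/2$. Given the past, draw $T_k^{\mathcal O}\sim\mathrm{Ber}(p_{k-1})$ and $Y_k\sim\mathrm{Ber}(e_{k-1})$ independently, and update by

$$
p_k=\frac{1+\sum_{i\le k}T_i^{\mathcal O}}{k+2},\qquad e_k=e_{k-1}+s_k(Y_k-e_{k-1}),\qquad s_k=\frac1{(k+1)^2p_{k-1}}.
$$

The predictives factorise, and $p_k$, $e_k$ and $p_ke_k$ are martingales. The sequence is thus conditionally identically distributed and defines a martingale posterior (Fong et al., 2023). Since $s_k\le1/2$ and $\sum_ks_k<\infty$ almost surely, we have $0<e_\infty<1$. Iterating the one-step variance gives

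$$
E[e_\infty(1-e_\infty)\mid T^{\mathcal O}_{1:\infty}]=\tfrac14\prod_{k\ge1}(1-s_k^2).
$$

The product is positive and strictly increasing in each $T_i^{\mathcal O}$. Given $p_\infty$, the assignments are independent $\mathrm{Ber}(p_\infty)$ variables. Hence $E[e_\infty(1-e_\infty)\mid p_\infty]$ is strictly increasing, and the two limits are dependent.

## 5 Discussion

Under Assumptions 1–3, a model cannot combine exchangeable units, unconfounded predictives, and dependence between the outcome model and the unknown propensity score. Each pair is possible, as independent priors and Examples 2 and 6 show. An analyst who wants the last two properties must leave exchangeable Bayesian models, which gives a formal reason to use the wider class of predictives allowed by Yiu et al.

Our results concern exact factorisation and do not bound the size of a violation. They also assume that the covariate distribution is a priori independent of the other parameters. Two cases with normal errors remain open: whether transportability alone forces independence, and whether Theorem 1 extends to Gaussian probit priors on the propensity score, which fail Assumption 3(ii).

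## A Proofs

*Tilting by $L$* means replacing $\Pi$ by the probability measure proportional to $L\,d\Pi$. We use two elementary facts repeatedly. Independence of $U$ and $V$ survives tilting by a product $\phi(U)\psi(V)$. Also, by the law of large numbers, infinitely many assignments in stratum $x$ determine $\pi_x$, and infinitely many outcomes under each treatment determine $\mu_x$.

Each argument below involves finitely many strata at a time. There are then only countably many patterns of entries, so exceptional null sets can be combined by Fubini's theorem.

### A.1 Preliminary lemmas

The first lemma uses the method of duplicate variables, familiar from correlation inequalities (Ginibre, 1970). In it, primes denote an independent copy of all the variables.

**Lemma 1.** *Let $\mathcal W$ be a family of positive bounded random variables. Suppose that $U\perp V$ after tilting by any monomial in the members of $\mathcal W$, including the constant 1. Let $L$ be positive and bounded, with $LL'$ measurable with respect to $\mathcal S=\sigma(WW':W\in\mathcal W)$. Then $U\perp V$ after tilting by $L$.*

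*Proof.* For bounded measurable $\phi,\psi$, put $\Delta=\{\phi(U)-\phi(U')\}\{\psi(V)-\psi(V')\}$. Then

$$
\tfrac12E[\Delta LL']=E[L]\,E[L\phi(U)\psi(V)]-E[L\phi(U)]\,E[L\psi(V)].
$$

By hypothesis, $\Delta$ is orthogonal to every monomial in the bounded variables $WW'$. The functional monotone class theorem gives $E[\Delta\mid\mathcal S]=0$. Hence $E[\Delta LL']=0$. ∎

The polynomial step in the next proof is a standard criterion for factors with disjoint variables; see Shpilka and Volkovich (2010).

**Lemma 2.** *Let $\xi_1,\xi_2$ take values in standard Borel spaces, and let $\xi_3,\dots,\xi_d$ take values in $(0,1)$. Suppose that $\xi_1\perp\xi_2$ after tilting by $\prod_{i\ge3}\xi_i^{j_i}(1-\xi_i)^{l_i}$, for all integers $j_i,l_i\geq0$. Then $\{1,\dots,d\}$ has a partition into sets $I\ni1$ and $J\ni2$ with $\xi_I\perp\xi_J$.*

*Proof.* The numbers $\xi_i\xi_i'$ and $(1-\xi_i)(1-\xi_i')$ determine the sum and product of $\xi_i$ and $\xi_i'$, and hence their unordered pair. By Lemma 1, $\xi_1\perp\xi_2$ after tilting by $\prod_{i\ge3}w_i(\xi_i)$, for any positive bounded measurable functions $w_i$.

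Replace each $\xi_i$ by its cell in a finite partition, omitting cells of probability zero. Then

$$
Z(w_1,\dots,w_d)=E\prod_{i=1}^d w_i(\xi_i)
$$

is a polynomial in the values of the $w_i$. It is homogeneous of degree one in each group of variables $w_i$. Degrees in each group add under multiplication, so each group occurs in exactly one irreducible factor of $Z$.

Write $w=(w_3,\dots,w_d)$. The independence just proved gives

$$
Z(w_1,w_2,w)\,Z(1,1,w)=Z(w_1,1,w)\,Z(1,w_2,w).
$$

This holds on an open set, and so is a polynomial identity. Any irreducible factor of $Z$ divides one of the two nonzero polynomials on the right. It therefore cannot involve both $w_1$ and $w_2$. Thus $Z=Z_I(w_I)Z_J(w_J)$ for a partition with $1\in I$ and $2\in J$, which means that the discretized $\xi_I$ and $\xi_J$ are independent.

Now take a refining sequence of discretizations that generates the Borel $\sigma$-fields. Some pair $(I,J)$ occurs infinitely often, and for that pair $\xi_I\perp\xi_J$. ∎

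**Lemma 3.** *Let $\lambda_1,\dots,\lambda_4$ be finite nonzero measures on $(0,1)$. Suppose that their supports have the same infimum $p_*$ and that all their negative moments are finite. Put*

$$
M_i(j,l)=\int p^j(1-p)^l\,d\lambda_i(p),\qquad c(j,l)=\frac{M_1(j,l)M_2(j,l)}{M_3(j,l)M_4(j,l)}.
$$

*If $c(j,l)$ depends only on $j+l$ for integers $j,l\ge0$, then it is constant on these integers.*

*Proof.* Let $\Lambda$ be the normalized product of the four measures. Define $R=\prod_i p_i$, $Q=\prod_i(1-p_i)$ and

$$
H=p_1p_2(1-p_3)(1-p_4)-(1-p_1)(1-p_2)p_3p_4 .
$$

After clearing denominators, $c(j+1,l)=c(j,l+1)$ becomes $\int HR^jQ^l\,d\Lambda=0$. This holds for all $j,l\ge0$, so $E_\Lambda[H\mid R,Q]=0$. By the moment assumption it then holds for negative $j$ as well. Consequently, for all $n,N\geq0$,

$$
\frac{c(0,n)}{c(0,0)}=\frac{c(-N,N+n)}{c(-N,N)}.
$$

The ratio $M_i(-N,N+n)/M_i(-N,N)$ is the mean of $(1-p)^n$ under the probability measure proportional to $\{(1-p)/p\}^N d\lambda_i$. Since $(1-p)/p$ is strictly decreasing, this measure converges weakly to $\delta_{p_*}$ as $N\to\infty$. All four ratios tend to $(1-p_*)^n>0$. Hence $c(0,n)=c(0,0)$. ∎

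The last lemma treats one stratum. Its first step derives the condition of Guo et al. (2023). For categorical outcomes, its second step is their bivariate theorem.

**Lemma 4.** *Let Assumption 1 hold. If (2) holds at $x$ for every observational record confined to stratum $x$, then $\pi_x\perp\mu_x$.*

*Proof.* For $a\in\{0,1\}^k$ and $y\in\mathcal Y^k$, put

$$
G_a=\prod_i\pi_x^{(a_i)},\qquad H_{a,y}=\prod_if_{xa_i}(y_i),\qquad
\rho_a(y)=\frac{E[\pi_xG_aH_{a,y}]}{E[G_aH_{a,y}]}.
$$

Condition (2) with $t=a_i$ gives, for almost every $(y,b)$,

$$
E[\pi_xG_aH_{a,y}f_{xa_i}(b)]=\rho_a(y)\,E[G_aH_{a,y}f_{xa_i}(b)].
$$

Both expectations are positive, almost everywhere finite, and unchanged when $y_i$ and $b$ are interchanged. So $\rho_a$ does not depend on $y_i$, up to null sets. This holds for every $i$, so $\rho_a$ is constant $\nu^k$-almost everywhere. Integrating over $y$ identifies the constant as $E[\pi_xG_a]/E[G_a]$.

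Writing juxtaposition for concatenation of lists, we have shown that

$$
\frac{E[G_{at}H_{a,y}]}{E[G_{at}]}=\frac{E[G_aH_{a,y}]}{E[G_a]}=:\kappa(a,y),\qquad t=0,1.
$$

Apply this identity to longer lists $(a\tilde a,y\tilde y)$ and integrate out $\tilde y$. Induction on the length of $\tilde a$ gives

$$
E[G_aG_{\tilde a}\{H_{a,y}-\kappa(a,y)\}]=0\quad\text{for every }\tilde a .
$$

The $G_{\tilde a}$ span the polynomials in $\pi_x$, and $G_a>0$. Hence $E[H_{a,y}\mid\pi_x]=\kappa(a,y)$. Any finite list of outcomes under fixed treatments is therefore independent of $\pi_x$, and so is $\mu_x$. ∎

### A.2 Proof of Proposition 1

Call a record *complete* if it is a trial record. Step 1 is equally valid when complete means observational, and we reuse it in that form in §A.5.

**Step 1: reduction to two strata.** It suffices to prove the following claim.

*Claim. Let $x\ne z$, and suppose that*

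- *(H1) $\pi_x\perp\mu_x$ given each complete record in stratum $z$;*
- *(H2) $\pi_z\perp\mu_z$ given each complete record in stratum $x$.*

*Then $\pi_x\perp\mu_x$ given every record in stratum $z$.*

To see this, let $\mathsf I(C)$ be the following statement, for a finite set $C$ of strata: for every $x$, we have $\pi_x\perp\mu_x$ under $\Pi_D$ whenever $D$ is complete in all strata outside $C\cup\{x\}$.

For $\mathsf I(\varnothing)$, apply Lemma 4 to the posterior given the entries outside $x$. The entries in $x$ then tilt by a product, which preserves the independence.

Now suppose that $\mathsf I(C)$ holds, and take $z\notin C$ and $x\ne z$. Let $D_0$ be a record on the strata other than $x$ and $z$ that is complete outside $C$. Then $\Pi_{D_0}$ satisfies (H1) and (H2). It also inherits Assumptions 1 and 3, because an integrable variable has a finite posterior expectation almost surely. The Claim gives $\mathsf I(C\cup\{z\})$ at $x$, and at $x=z$ there is nothing new to prove. Each record involves finitely many strata, so (3) follows by induction.

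**Step 2: separable functions.** Fix $k\geq1$ and a list of $k$ treatments. Let $u$ consist of $k$ assignment entries in stratum $x$. Let $v$ consist of $k$ outcome entries in that stratum, under the listed treatments. Let $a$ and $y$ be lists, of any lengths, of assignment entries and outcome entries in stratum $z$. Put

$$
q_a(u,v)=E_{(u,v)}[L_a],\qquad r_y(u,v)=E_{(u,v)}[L_y].
$$

By (H2),

$$
E[L_uL_vL_aL_y]=E[L_uL_v]\;q_a(u,v)\,r_y(u,v). \tag{4}
$$

Call a positive function $h(u,v)$ *separable* if it is almost everywhere a function of $u$ times a function of $v$. Equivalently, its cross-ratio

$$
\frac{h(u,v)\,h(\tilde u,\tilde v)}{h(u,\tilde v)\,h(\tilde u,v)}
$$

equals one almost everywhere. By (H1), the left side of (4) is separable when $(a,y)$ is complete, and so is $E[L_uL_v]$. Therefore

$$
q_ar_y\ \text{ is separable whenever }(a,y)\text{ is complete}. \tag{5}
$$

In particular, $q_a/q_{\tilde a}$ is separable whenever $a$ and $\tilde a$ have the same length.

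It is enough to show that every $q_a$ is separable. For then (5) makes $r_y$ separable, and (4) is separable for lists of all lengths. Up to a constant, (4) is the joint density of $k$ assignments and $k$ outcomes in stratum $x$ under $\Pi_{(a,y)}$. These are thus independent for every $k$ and every list of treatments, which proves the Claim.

**Step 3: weak overlap.** Suppose that Assumption 3(ii) holds. Let $\lambda_1,\dots,\lambda_4$ be the posterior laws of $\pi_z$ given $(u,v)$, $(\tilde u,\tilde v)$, $(u,\tilde v)$ and $(\tilde u,v)$, respectively. By positivity, each is equivalent to the prior law of $\pi_z$. For almost every $(v,\tilde v)$, all their negative moments are finite.

If $a$ has $j$ ones and $l$ zeros, the cross-ratio of $q_a$ is the quantity $c(j,l)$ in Lemma 3. By Step 2 it depends only on $j+l$. Hence it equals $c(0,0)=1$, and $q_a$ is separable.

**Step 4: finite outcomes.** Suppose that Assumption 3(i) holds. After discarding impossible outcomes, take $\nu$ to be counting measure and put $K=|\mathcal Y|$.

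We first allow fractional counts in stratum $x$. Let $k_t$ of the listed treatments equal $t$. Let $u$ range over $[0,k]$, and let $v=(v_{tb})$ range over nonnegative arrays with $\sum_{b\in\mathcal Y}v_{tb}=k_t$. Define

$$
L_u=\pi_x^u(1-\pi_x)^{k-u},\qquad L_v=\prod_{t,b}f_{xt}(b)^{v_{tb}}.
$$

Then

$$
L_uL_v=\prod_{t,b}\{\pi_xf_{xt}(b)\}^{uv_{tb}/k}\,\{(1-\pi_x)f_{xt}(b)\}^{(k-u)v_{tb}/k}.
$$

Monomials in the variables in braces are likelihoods of complete records. By (H2) and Lemma 1, $\pi_z\perp\mu_z$ after tilting by $L_uL_v$. So (4) holds on the enlarged domain, and (5) again follows from (H1). All the functions involved are continuous, and $u$ and $v$ now range over connected sets.

Fix $a$ and choose $y$ of the same length. By (5), $q_{a0}/q_{a1}=F(u)G(v)$ for positive continuous functions $F$ and $G$. Let $yb$ denote $y$ with the entry $(z,0,b)$ appended. Since $q_a=q_{a0}+q_{a1}$ and $r_y=\sum_br_{yb}$,

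$$
\frac1{1+F(u)G(v)}=\frac{q_{a1}}{q_a}=\sum_{b\in\mathcal Y}\frac{q_{a1}r_{yb}}{q_ar_y}. \tag{6}
$$

Each summand is separable by (5). Every matrix obtained by evaluating (6) on a grid therefore has rank at most $K$.

If neither $F$ nor $G$ were constant, each would take $K+1$ distinct positive values, say $F_i$ and $G_j$. The matrix with entries $1/(1+F_iG_j)$ is a row rescaling of the Cauchy matrix with entries $1/(F_i^{-1}+G_j)$, and so is nonsingular. This contradicts the rank bound.

Thus $F$ or $G$ is constant, and both $q_{a1}/q_a$ and $q_{a0}/q_a$ are separable. Starting from $q_\varnothing=1$, induction shows that every $q_a$ is separable. ∎

### A.3 Proof of Theorem 1

If $\pi\perp\mu$, they remain independent under every $\Pi_D$, and (2) holds.

Conversely, Proposition 1 gives (3). The rest of the proof uses only (3) and Assumptions 1 and 2. Every finite set of strata lies in a finite set $S$ for which $\pi_S=(\pi_z)_{z\in S}$ is linked. It therefore suffices to show that $\pi_S\perp\mu_S$ for such sets $S$.

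Let $Y_1,Y_2,\dots$ be outcomes at any fixed sequence of strata in $S$ and treatments. We show by induction that $\pi_S\perp Y_{1:k}$. The case $k=0$ is trivial.

Suppose that it holds for $k$. Let $D$ be the record consisting of these $k$ outcomes alone, and let $x$ be the stratum of $Y_{k+1}$. For almost every $D$, the law of $\pi_S$ under $\Pi_D$ is its prior law, so $\pi_S$ is still linked. By (3), Lemma 2 applies under $\Pi_D$ with $\xi_1=\pi_x$, $\xi_2=\mu_x$, and the remaining $\pi_z$, $z\in S$, as the other variables.

The resulting partition cannot divide $\pi_S$, so one of its parts is $\mu_x$ alone. Hence $\pi_S\perp\mu_x$ under $\Pi_D$. This gives $\pi_S\perp Y_{k+1}\mid Y_{1:k}$ and completes the induction.

Finally, choose a sequence in which every stratum of $S$ occurs infinitely often with each treatment. It determines $\mu_S$, so $\pi_S\perp\mu_S$. ∎

### A.4 Proof of Theorem 2

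Every likelihood is a product of functions of single coordinates. The blocks therefore remain mutually independent under every posterior. If $\pi_x$ and $\mu_{xt}$ always lie in different blocks, (2) follows.

Conversely, a predictively ignorable prior satisfies (3), by Proposition 1. Take any finite subfamily containing $\xi_1=\pi_x$ and $\xi_2=\mu_{xt}$. Each tilt in the hypothesis of Lemma 2 is the likelihood of a record. The lemma shows that the subfamily is not linked. Hence $\pi_x$ and $\mu_{xt}$ lie in different blocks. ∎

### A.5 Proof of Theorem 3

Predictive ignorability implies transportability by definition. We show that transportability implies (3). This gives predictive ignorability and, under Assumption 2, independence by §A.3.

**Under Assumption 4(i).** Let complete now mean observational. Likelihoods lie in $(0,1]$, so every posterior inherits Assumption 4(i). By Step 1 of §A.2, it suffices to prove the Claim stated there.

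Put $U=\pi_x$ and $V=\mu_x$, which are independent by (H1). An infinite observational sample from stratum $x$ determines $(U,V)$, since $0<\pi_x<1$. Given $(U,V)$, the sample is independent of the other parameters. Thus (H2) and martingale convergence give $\pi_z\perp\mu_z\mid U,V$.

For lists $a$ and $y$ in stratum $z$, redefine

$$
q_a(u,v)=E[L_a\mid U=u,V=v],\qquad r_y(u,v)=E[L_y\mid U=u,V=v].
$$

The density of $(U,V)$ under $\Pi_{(a,y)}$, relative to its prior product law, is proportional to $q_ar_y$. Hence (H1) gives (5), with separability understood relative to that product law.

It follows that, for almost every $(u,\tilde u,v,\tilde v)$, the cross-ratio of $r_y$ depends on $y$ only through the numbers $n_0$ and $n_1$ of its entries under each treatment. Call it $d(n_0,n_1)$.

Fix a list $y^0$ of $n_0$ outcome entries under treatment 0. At each of the four points in the cross-ratio, consider the finite measure

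$$
B\mapsto E[L_{y^0}\,1(\mu_{z1}\in B)\mid U=u,V=v].
$$

By Assumption 4(i), these measures almost surely have finite negative moments and supports with infimum zero. Lemma 3 gives $d(n_0,n_1)=d(n_0,0)$. Applying it to the four conditional laws of $\mu_{z0}$ gives $d(n_0,0)=d(0,0)=1$.

So every $r_y$ is separable, and by (5) so is every $q_a$. Hence $q_ar_y$ is separable for all $a$ and $y$, which is the Claim.

**Under Assumption 4(ii).** The idea, as in Dawid (1973), is that an extreme outcome carries no information about location.

The statement $\mathsf I(\varnothing)$ in §A.2 used only Lemma 4. It gives $\pi_x\perp\mu_x$ after every observational record. Since $g$ is bounded and continuous, this holds for all outcome values, by dominated convergence. Lemma 1 therefore applies to the variables

$$
W_{zty}=\pi_z^{(t)}g(y-m_{zt}).
$$

With primes denoting the independent copy,

$$
\pi_z^{(t)}\big(\pi_z^{(t)}\big)'=\lim_{y\to\infty}\frac{W_{zty}W'_{zty}}{g(y)^2}
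$$

is $\mathcal S$-measurable. Dividing $W_{zty}W_{zty}'$ by it shows that $f_{zt}(y)f'_{zt}(y)$ is $\mathcal S$-measurable too. Hence $L_DL_D'$ is $\mathcal S$-measurable for every record $D$, and Lemma 1 gives (3). ∎
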